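# SGD at Large Learning Rates Converges to the Nearest-Neighbor Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We study SGD with the cross-entropy loss on deep ReLU networks of width $r$, with He initialization and a single learning rate $\eta$ for all layers. Existing learning guarantees for such networks need $\eta=O(1/r)$. The rates that work best in experiments are often near $1/\sqrt r$, where the logits diverge with the width. We prove that SGD still learns the conjugate kernel class in polynomial time at learning rates of order $1/\sqrt r$. For two hidden layers and noisy labels, we show that this order cannot be exceeded.

We then determine what is learned between the two scales. For every data distribution, as the width and then the number of steps grow, the predicted label becomes distributed as a fresh draw of the true label given the input. The test error of the last iterate therefore tends to the asymptotic risk of the nearest-neighbor rule, for any depth and batch size. A fixed weighted vote over the iterates attains the Bayes risk.

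## 1 Introduction

Neural networks are commonly trained in the *standard parameterization*: initial weights have variance inversely proportional to the fan-in, and all layers share one learning rate $\eta$. At width $r$, a gradient step then changes the logits by about $\eta r$. Infinite-width theory accordingly treats $\eta\asymp 1/r$ as the largest stable learning rate [24], and the known learning guarantees for deep networks stay within this limit [2, 6, 7, 9].

Practice does not. Haas, Bordt, von Luxburg and Vankadara [15] found that the best learning rates commonly scale like $1/\sqrt r$, and asked why training remains stable and effective there. They explained the stability. Under the cross-entropy loss there is a *controlled divergence* regime, $1/r\ll\eta\lesssim1/\sqrt r$, in which the logits blow up while activations and gradients stay bounded for any fixed number of steps. At its upper end, the hidden features move by an amount that does not vanish with the width. Their evidence that training is also effective is experimental. It has remained open whether SGD provably learns in this regime, and which predictor it finds.

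We answer both questions for fully connected ReLU networks of any fixed depth. All layers are randomly initialized and trained, and the input distribution is arbitrary.

- **SGD learns up to $\eta\asymp1/\sqrt r$.** If the data are separated by a function of norm $M$ in the conjugate kernel space, SGD reaches error $\epsilon$ within $O(M^2/\epsilon)$ steps. On general data it competes with the hinge loss of that class. With two hidden layers, the latter guarantee fails at $\eta=s/\sqrt r$ for every constant $s>1/\sqrt2$.
- **Its limiting error is the nearest-neighbor risk.** When $1/r\ll\eta\ll1/\sqrt r$, the network predicts each label with its true conditional frequency, rather than always predicting the most likely one. Its expected error tends to $1-\mathbb E_x\sum_l\Pr(y=l\mid x)^2$. This is zero for noiseless labels, and is always between the Bayes risk and twice the Bayes risk.
- **Voting recovers the Bayes risk.** There are distribution-independent weights on the iterates for which the vote shares converge to the true conditional probabilities.

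### 1.1 Related work

**Guarantees at small learning rates.** Daniely [9] proved that SGD with $\eta\lesssim1/r$ learns the conjugate kernel class of [10]. Later analyses use the neural tangent kernel [16], for example [2, 6, 7, 17], and their steps also change the logits by $O(1)$. From [9] we use the view of the output layer as an online learner over slowly drifting features. Lemma 1 is a version of the perturbation bounds of Allen-Zhu, Li and Song [2].

**Large learning rates.** Wu, Bartlett, Telgarsky and Yu [22] analyze large steps on separable data, for logistic regression and for wide two-layer networks with a fixed output layer. This is the closest predecessor of Theorem 1. Further results for linear and two-layer models on separable data appear in [5, 11, 12]. Tyurin [21] observes that logistic regression becomes a perceptron as the step size grows. These works do not cover deep networks, and do not identify the error on non-separable data.

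**The perceptron on noisy data.** Mistake bounds for the perceptron [19], its kernel version [1] and its voted version [13] give upper bounds on the error. Gelfand, Chen, van der Maaten and Welling [14] used the cycling theorem [4] to show that, on a finite sample, the perceptron's time-averaged predictions match the moments of the labels. Lemma 5 is the population form of their observation. We need more, since Theorem 3 concerns the last iterate, and one ingredient is the suffix-averaging argument of [20, 25]. The limit we obtain is the risk computed by Cover and Hart [8]. As far as we know, Theorems 3 and 4 are new even for the kernel perceptron. Nakkiran and Bansal [18] observed experimentally that interpolating networks reproduce label noise on test points. Theorem 3 proves such behavior for one-pass training, without interpolation.

### 1.2 Discussion and future directions

With a zero-initialized output layer and small $\eta r$, the guarantee of [9] yields nearly optimal cross-entropy, and hence nearly the Bayes risk. Theorem 3 gives the exact price of a large learning rate. It is nothing on clean data and at most a factor of two otherwise. A larger fixed batch size does not reduce it.

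Our results have three limitations. First, at $\eta=s/\sqrt r$ the constant $s$ must be small in terms of the target and the accuracy. The features then move by a width-independent but small amount. We show that this movement is harmless, and leave open when it helps. Second, our converse is for two hidden layers and for the error of the predicted probabilities. For deeper networks, activations are known to diverge above the threshold [15], but we have no lower bound on the error. Third, the voting weights in Theorem 4 are spread over very distant time scales. We do not know whether the uniform vote is always consistent.

## 2 Preliminaries

**Notation.** We write $[z]_+=\max(z,0)$, and $e_l$ for the $l$th standard basis vector. Norms of vectors and matrices are Euclidean unless stated otherwise. The number of hidden layers $D\ge2$ and the number of classes $k\ge2$ are fixed. The letters $C,c$ denote positive constants that depend only on $D$ and $k$ and may change from line to line. In a hypothesis, $a\lesssim b$ means $a\le cb$ for a sufficiently small $c$.

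**Classification.** Let $\mathcal D$ be a Borel distribution on $\mathbb S^{d-1}\times[k]$, and let $p^*(x)\in\mathbb R^k$ be the vector of conditional label probabilities. For $(x,y)\sim\mathcal D$, let $y'$ be a second label drawn from $p^*(x)$, independently of $y$ given $x$. Put
$$
\mathcal R_{\rm Bayes}=1-\mathbb E\max_lp^*_l(x),\qquad \mathcal R_{\rm NN}=\Pr(y\ne y')=1-\mathbb E\|p^*(x)\|^2 .
$$
The hinge loss of $g:\mathbb S^{d-1}\to\mathbb R^k$ is $\ell(g;x,y)=\max_l\big(1[l\ne y]+g_l(x)-g_y(x)\big)$. Its expectation is $\mathcal L_{\mathcal D}(g)$.

**Networks and training.** The network with weights $\theta=(W_1,\dots,W_D,A)$ computes
$$
h_0=\sqrt d\,x,\qquad h_i=[W_ih_{i-1}]_+\in\mathbb R^r,\qquad f(\theta,x)=Ah_D\in\mathbb R^k .
$$
We set $\phi_0=x$ and $\phi_i=h_i/\sqrt r$. Gradients are computed by back-propagation, with the derivative of the ReLU at $0$ taken to be $0$.

> **Algorithm 1 (SGD in the standard parameterization).** The inputs are a width $r$, a learning rate $\eta$ and a batch size $m$.
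>
> 1. Draw $\theta_0$ with independent centered Gaussian entries, of variance $2/d$ in $W_1$, $2/r$ in $W_2,\dots,W_D$, and $1/r$ in $A$.
> 2. For $t=0,1,\dots$, draw a fresh batch $(x_{tj},y_{tj})_{j\le m}\sim\mathcal D^m$ and set
> $$\theta_{t+1}=\theta_t+\frac\eta m\sum_{j}\nabla_\theta\log\operatorname{softmax}\big(f(\theta_t,x_{tj})\big)_{y_{tj}} .$$

Let $p_t(x)=\operatorname{softmax}(f(\theta_t,x))$ and $\hat y_t(x)=\arg\max_lf_l(\theta_t,x)$. Ties always go to the smallest index. We measure
$$
\operatorname{err}_t=\mathbb E\,[1-p_t(x)_y],\qquad \operatorname{err}^{0\text{-}1}_t=\Pr(\hat y_t(x)\ne y)\le2\operatorname{err}_t .
$$
Both are averaged over the initialization, the batches and an independent test example.

**Kernels.** Let $\hat\sigma(z)=\frac1\pi\big(\sqrt{1-z^2}+(\pi-\arccos z)z\big)$. Define $\kappa_0(x,x')=\langle x,x'\rangle$ and $\kappa_i=\hat\sigma(\kappa_{i-1})$. The *conjugate kernel* is $\kappa=\kappa_D$, and the *tangent kernel* of our parameterization is
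$$
\Theta=\kappa_D+\frac12\sum_{i=2}^D\kappa_{i-1}\prod_{j=i}^D\hat\sigma'(\kappa_{j-1}).
$$
We write $\mathcal H_\kappa$ and $\mathcal H_\Theta$ for the corresponding Hilbert spaces of $\mathbb R^k$-valued functions, with squared norms summed over coordinates.

Since $D\ge2$, we have $\Theta\ge\kappa\ge1/\pi$ pointwise. The Taylor coefficients of $\hat\sigma$ are nonnegative, and are positive in degree one and in all even degrees. Hence $\kappa$ and $\Theta$ are power series in $\langle x,x'\rangle$ with all coefficients positive. Their spaces contain all polynomials, and so are dense in the continuous functions and in $L^2$ of any input distribution.

We use two known facts about the network at initialization.

**Fact 1** ([10]). For all $x,x'$, $i\le D$ and $R\in(0,1]$, we have $|\langle\phi_i(x),\phi_i(x')\rangle-\kappa_i(x,x')|\le R$ with probability at least $1-Ce^{-cR^2r}$.

**Fact 2** ([3, 16, 23]). For fixed $x,x'$ and classes $l,l'$, as $r\to\infty$,
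$$
\tfrac1r\big\langle\nabla f_l(\theta_0,x),\nabla f_{l'}(\theta_0,x')\big\rangle\to1[l=l']\,\Theta(x,x')\quad\text{in probability.}
$$

Fact 2 is the usual layer-by-layer formula. The first layer is absent from $\Theta$ because its term carries a factor $d/r$.

## 3 Main results

We begin with guarantees at polynomial width. In both, $M\ge1$ and $\Lambda=\log(3Tm)$.

**Theorem 1.** *Assume that $\mathcal L_{\mathcal D}(g)=0$ for some $g$ with $\|g\|_\kappa\le M$. Let $T$ and $m$ be arbitrary, and let*

- $r\gtrsim d+M^8\Lambda$,
- $\dfrac{\Lambda}{r}\le\eta\lesssim\dfrac1{M^5\sqrt r}$.

*Then $\sum_{t<T}\operatorname{err}_t\le CM^2$.*

**Theorem 2.** *Let $\mathcal D$ and $m$ be arbitrary, let $\epsilon\in(0,1]$, and let*

- $T\gtrsim M^2/\epsilon^2$,
- $r\gtrsim d+(M/\epsilon)^8\Lambda$,
- $\dfrac{\Lambda}{r}\le\eta\lesssim\dfrac{(\epsilon/M)^4}{T\sqrt r}$.

*Then $\frac1T\sum_{t<T}\operatorname{err}_t\le\inf_{\|g\|_\kappa\le M}\mathcal L_{\mathcal D}(g)+\epsilon$.*

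We next identify the limiting behavior. Write $\lim_\star$ for the limit along any sequence of pairs $(r,\eta)$ with $\eta r\to\infty$ and $\eta\sqrt r\to0$, everything else being fixed. Equivalently, for each $\epsilon$ there is $a>0$ such that the quantity is within $\epsilon$ of its limit whenever $\frac1{ar}\le\eta\le\frac a{\sqrt r}$. This range includes learning rates of exact order $1/\sqrt r$.

**Theorem 3.** *For every $\mathcal D$, every $m$ and every bounded measurable $\psi$,*
$$
\lim_{t\to\infty}\ {\lim}_\star\ \mathbb E\,\psi\big(x,y,\hat y_t(x)\big)=\mathbb E\,\psi(x,y,y').
$$
*Moreover, $\lim_t\lim_\star\operatorname{err}^{0\text{-}1}_t=\lim_t\lim_\star\operatorname{err}_t=\mathcal R_{\rm NN}$.*

**Theorem 4.** *There are integers $T_1<T_2<\cdots$, depending only on $d,D,k,m$, such that the vote shares*
$$
Q_n(x)=\frac1n\sum_{i=1}^n\frac1{T_i}\sum_{t=1}^{T_i}e_{\hat y_t(x)}
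$$
*satisfy $\lim_n\lim_\star\mathbb E\|Q_n(x)-p^*(x)\|^2=0$ for every $\mathcal D$.*

Finally, a moderately large constant in front of $1/\sqrt r$ already destroys the network.

**Theorem 5.** *Let $D=k=2$ and $m=1$. Let $\mathcal D$ have a single input, whose label is $2$ with probability $\gamma\in(0,\frac12)$ and $1$ otherwise. If $\eta=s/\sqrt r$ for a constant $s>1/\sqrt2$, then*
$$
\lim_{t\to\infty}\limsup_{r\to\infty}\big|\operatorname{err}_t-\tfrac12\big|=0 .
$$

For this distribution $\mathcal R_{\rm NN}<2\gamma$, and the function $\frac12(\kappa(x,\cdot),-\kappa(x,\cdot))$ has norm below $1$ and hinge loss $2\gamma$. So the order $1/\sqrt r$ in Theorems 2 and 3 cannot be improved.

### 3.1 Implications

**Corollary 1.** *In the limit of Theorem 3, the following hold.*

1. *If the label is any measurable function of the input, the error tends to $0$.*
2. *The limiting error is at most $2\mathcal R_{\rm Bayes}$. It equals $\mathcal R_{\rm Bayes}$ if and only if $p^*(x)$ is almost surely uniform on its support.*
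3. *If each label differs from a clean target $y^*(x)$ with probability $\gamma$, then $\Pr(\hat y_t(x)\ne y^*(x))\to\gamma$.*

The first two items follow from $(\max_lp_l)^2\le\|p\|^2\le\max_lp_l$. For the third, take $\psi(x,y,l)=1[l\ne y^*(x)]$.

**Corollary 2.** *In the limit of Theorem 4, the error of $\arg\max_lQ_n(x)_l$ tends to $\mathcal R_{\rm Bayes}$.*

Indeed, its excess error at $x$ is at most $\sqrt2\,\|Q_n(x)-p^*(x)\|$.

### 3.2 Extensions

Proposition 1 below uses only that the kernel is continuous on a compact metric space and that its Hilbert space is dense in $L^2$. Hence the classical kernel perceptron, with any such kernel and a fixed tie-breaking rule, has expected last-iterate error tending to $\mathcal R_{\rm NN}$.

## 4 Proofs

**Notation.** Put $s=\eta\sqrt r$ and $\beta=\eta r$. Let $F=f/\sqrt r=A\phi_D$, and let $J(\theta,x)$ be the Jacobian of $F$ in $\theta$. Define
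$$
\chi_{tj}=e_{y_{tj}}-p_t(x_{tj}),\qquad q_{tj}=1-p_t(x_{tj})_{y_{tj}},\qquad q_t=\frac1m\sum_jq_{tj},\qquad G_t=\sum_{u<t}q_u .
$$
Then $\|\chi_{tj}\|\le\sqrt2\,q_{tj}$ and $\mathbb EG_T=\sum_{t<T}\operatorname{err}_t$. In terms of $U_t=(\theta_t-\theta_0)/s$, the algorithm reads
$$
U_{t+1}=U_t+\frac1m\sum_jJ(\theta_t,x_{tj})^\top\chi_{tj}.\tag{1}
$$

### 4.1 Overview

One step moves the weights by $O(s)$ and the logits by about $\beta$. Section 4.2 shows that the Jacobian is stable when the weights move little, however large the logits become. The loss need not decrease, so Section 4.3 uses a perceptron potential, which requires only an upper bound on $\langle\chi,f\rangle$. This gives Theorems 1 and 2.

When $\beta\to\infty$ the softmax becomes a hard maximum, unless two logits nearly tie. Section 4.4 shows that the first step, taken before the softmax saturates, adds enough randomness to exclude ties at all later steps. The network therefore converges to a kernel perceptron.

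On noisy data this perceptron never settles, and Section 4.5 studies its law. Its predictions match the labels on average over any window of length much larger than $\log t$. Meanwhile, the steps on which it makes no mistake randomize its clock, so its law changes only on the scale $\sqrt t$. A window between these two lengths gives Theorem 3. Theorem 4 follows because the errors of time averages over distant horizons are nearly orthogonal.

For Theorem 5, Section 4.6 shows that two opposite mistakes multiply each surviving second-layer pre-activation by about $1-2s^2$. Above the threshold this factor is negative, and the neurons switch off.

### 4.2 Stability of the Jacobian

**Lemma 1.** *Fix $x$, $R\in(0,1]$ and $r\ge d$. With probability at least $1-Ce^{-cR^2r}$, every $\theta$ with $\|\theta-\theta_0\|\le R$ satisfies*
$$
\|J(\theta,x)\|\le C,\qquad\|J(\theta,x)-J(\theta_0,x)\|\le CR^{1/4},
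$$
$$
\|F(\theta,x)-F(\theta_0,x)-J(\theta,x)(\theta-\theta_0)\|\le CR^{1/4}\|\theta-\theta_0\| .
$$

*Proof.* Each random event used below has the stated probability. Let $V_1=\sqrt{d/r}\,W_1$ and $V_i=W_i$ for $i\ge2$. Then $\phi_i=[z_i]_+$ with $z_i=V_i\phi_{i-1}$, and all the $V_i$ initially have entries of variance $2/r$. Fix a class $l$, let $A_l$ be the $l$th row of $A$, and put
$$
b_D=A_l^\top,\qquad\delta_i=1[z_i>0]\odot b_i,\qquad b_i=V_{i+1}^\top\delta_{i+1}.
$$
The nonzero blocks of $\nabla F_l$ are $\phi_D$, the matrices $\delta_i\phi_{i-1}^\top$ for $i\ge2$, and $\sqrt{d/r}\,\delta_1x^\top$.

The operator norms of the $V_i$ and $A$ are at most $C$ at $\theta_0$, and hence throughout the ball. This bounds $J$, and shows that each $z_i$ and $\phi_i$ moves by at most $CR$.

By Fact 1, initially $\|\phi_i\|\in[\frac12,2]$. Given the lower layers, the entries of $z_i$ are thus independent Gaussians of variance of order $1/r$. By a Chernoff bound, at most $CR^{2/3}r$ of them are smaller than $R^{2/3}/\sqrt r$ in absolute value. A perturbation of norm $CR$ changes the sign of at most $CR^{2/3}r$ of the others. So the set $E_i$ of neurons whose activity differs between $\theta$ and $\theta_0$ has size at most $\alpha r$, where $\alpha=\min(1,CR^{2/3})$.

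We claim that at $\theta_0$, the restriction of $b_i$ to any set of this size has norm at most $CR^{1/4}$. For a vector with law $N(0,I/r)$, a union bound over the at most $(e/\alpha)^{\alpha r}$ sets bounds all these restrictions by $C\sqrt{\alpha\log(e/\alpha)}\le CR^{1/4}$. This covers $i=D$.

For $i<D$, let $P$ be the projection onto $\phi_i^\perp$. We can write $V_{i+1}=z_{i+1}\phi_i^\top/\|\phi_i\|^2+\tilde VP$, where $\tilde V$ has the law of $V_{i+1}$ and is independent of $z_{i+1}$ and of the other layers. In particular, $\tilde V$ is independent of $(\phi_i,\delta_{i+1})$. Homogeneity gives $\langle z_{i+1},\delta_{i+1}\rangle=F_l$, so
$$
b_i=\frac{F_l}{\|\phi_i\|^2}\,\phi_i+P\tilde V^\top\delta_{i+1}.
$$
Both $F_l$ and $\langle\phi_i,\tilde V^\top\delta_{i+1}\rangle$ are conditionally Gaussian with variance $O(1/r)$, and so are at most $R$ in absolute value. Thus $b_i$ is within $CR$ of $\tilde V^\top\delta_{i+1}$, whose conditional law is $N(0,2\|\delta_{i+1}\|^2I/r)$. The claim follows.

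Now $\|\delta_i(\theta)-\delta_i(\theta_0)\|\le\|b_i(\theta)-b_i(\theta_0)\|+\|b_i(\theta_0)|_{E_i}\|$. Downward induction on $i$ bounds this by $CR^{1/4}$, which proves the second inequality.

Along the segment from $\theta_0$ to $\theta$ all pre-activations are piecewise polynomial, so the chain rule holds at all but finitely many points. Integrating the second inequality along the segment gives the third. ∎

### 4.3 A mistake bound at large learning rates

Let $S_t=\sum_{u<t}\frac1m\sum_j\chi_{uj}\,\kappa(x_{uj},\cdot)\in\mathcal H_\kappa$.

**Lemma 2.** *Let $R\in(0,1]$, $r\gtrsim d+\Lambda/R^2$ and $\beta\ge\Lambda$. With probability at least $1-1/T$, for every $t\le T$ such that $\|\theta_u-\theta_0\|\le R$ for all $u<t$,*
$$
\max\big(\|U_t\|,\|S_t\|_\kappa\big)\le C\big(\sqrt{G_t+1}+R^{1/4}G_t\big).
$$

*Proof.* The data are independent of $\theta_0$. By a union bound, with probability at least $1-1/T$, the conclusion of Lemma 1 holds at all $Tm$ training inputs, that of Fact 1 holds at all pairs of them, and $\|f(\theta_0,x)\|\le C\sqrt\Lambda$ at each of them. The last bound uses that $f(\theta_0,x)\sim N(0,\|\phi_D\|^2I)$ given the hidden layers.

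Consider one example at a step $u<t$, with label $y$, logits $f$, probabilities $p$, residual $\chi$ and $q=1-p_y$. By concavity of the logarithm, and then $\log z\le z$,
$$
\langle\chi,f\rangle=\sum_{l\ne y}p_l\log\frac{p_y}{p_l}\le q\log\frac kq\le q\log(kT)+\frac1T .
$$
By Lemma 1, $J(\theta_u,x)U_u$ is within $CR^{1/4}\|U_u\|$ of $\big(f(\theta_u,x)-f(\theta_0,x)\big)/\beta$. Since $\beta\ge\Lambda\ge1$,
$$
\langle\chi,J(\theta_u,x)U_u\rangle\le Cq\big(1+R^{1/4}\|U_u\|\big)+\frac1T .
$$
The increment in (1) has norm at most $Cq_u$, so
$$
\|U_{u+1}\|^2\le\|U_u\|^2+Cq_u\big(1+R^{1/4}\|U_u\|\big)+\frac2T .
$$
Summing shows that $X=\max_{u\le t}\|U_u\|$ satisfies $X^2\le C(G_t+1)+CR^{1/4}G_tX$. This gives the bound on $\|U_t\|$.

The output-layer block of $U_t$ is $\sum_{u<t}\frac1m\sum_j\chi_{uj}\phi_D(\theta_u,x_{uj})^\top$. Let $\hat S_t$ be the same sum with $\theta_0$ in place of $\theta_u$ in the features. As $\phi_D$ is a block of $J$, Lemma 1 gives $\|\hat S_t\|\le\|U_t\|+CR^{1/4}G_t$. Finally, expanding both squared norms and applying Fact 1 to each pair of inputs gives $\|S_t\|_\kappa^2\le\|\hat S_t\|^2+2RG_t^2$. ∎

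For $g\in\mathcal H_\kappa$ and any example,
$$
\langle\chi,g(x)\rangle=\sum_lp_l\big(g_y(x)-g_l(x)\big)\ge q-\ell(g;x,y).
$$
Summing over the examples and using the reproducing property yields
$$
G_t\le\sum_{u<t}\frac1m\sum_j\ell(g;x_{uj},y_{uj})+\|g\|_\kappa\|S_t\|_\kappa .\tag{2}
$$

### 4.4 The wide limit is a perceptron

We define a process $w_t\in\mathcal H_\Theta$ driven by the same batches. On the inputs of the first batch, let $Z_1,\dots,Z_k$ be independent centered Gaussian processes with covariance $\kappa$, and put $\pi_0=\operatorname{softmax}(Z)$. For $t\ge1$ put $\pi_t(x)=e_{\arg\max w_t(x)}$. Starting from $w_0=0$, let
$$
w_{t+1}=w_t+v_t,\qquad v_t=\frac1m\sum_j\big(e_{y_{tj}}-\pi_t(x_{tj})\big)\,\Theta(x_{tj},\cdot).\tag{3}
$$
From time $1$ on, this is the multiclass kernel perceptron.

**Lemma 3.** *Fix $t\ge1$. As $\delta\to0$,*
$$
\Pr_Z\Big(\min_{l\ne l'}|w_t(x)_l-w_t(x)_{l'}|\le\delta\Big)\to0,
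$$
*uniformly over $x$ and over all sequences of batches.*

*Proof.* Fix $l\ne l'$, and let
$$
Y=\frac1m\sum_j\Theta(x_{0j},x)\big(\pi_0(x_{0j})_l-\pi_0(x_{0j})_{l'}\big).
$$
The quantity $w_t(x)_l-w_t(x)_{l'}+Y$ depends on $Z$ only through the labels predicted at steps $1,\dots,t-1$. It therefore takes at most $k^{mt}$ values. So it suffices to bound $\Pr(|Y-v|\le\delta)$ uniformly in $v\in\mathbb R$.

Let $\xi=Z_l(x_{01})\sim N(0,1)$, and write $Z_l(x_{0j})=\kappa(x_{01},x_{0j})\xi+Z'_j$ with $Z'$ independent of $\xi$. Condition on $Z'$ and on the other classes. For a softmax vector $p$, the derivative of $p_l-p_{l'}$ in the $l$th logit is $p_l(1-p_l)+p_lp_{l'}$. As $\Theta\ge\kappa\ge1/\pi$, every summand of $Y$ is increasing in $\xi$. Where $\|Z(x_{01})\|_\infty\le a$, the first summand alone gives $Y$ a slope of at least $e^{-4a}/(\pi mk^2)$. The density of $\xi$ is below $\frac12$, so
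$$
\Pr(|Y-v|\le\delta)\le k\Pr(|\xi|>a)+\pi mk^2e^{4a}\delta .
$$
Let $\delta\to0$ and then $a\to\infty$. ∎

**Lemma 4.** *Fix $T$, the batches and a test input $x$. Under $\lim_\star$, both $(p_t(x))_{1\le t\le T}$ and $(e_{\hat y_t(x)})_{1\le t\le T}$ converge in law to $(\pi_t(x))_{1\le t\le T}$.*

*Proof.* We have $s\to0$, $\beta\to\infty$ and $r=(\beta/s)^2\to\infty$. Apply Lemma 1 with a fixed $R$ at the finitely many inputs involved. By (1) and induction, with probability tending to one, $\|U_t\|\le Ct$ and $\|\theta_t-\theta_0\|\le Cst\le R$ for all $t\le T$. Since $R$ can be taken arbitrarily small, Lemma 1 and Fact 2 give, at each such input $x'$,
$$
\frac{f(\theta_t,x')}\beta=\sum_{u<t}\frac1m\sum_j\Theta(x_{uj},x')\,\chi_{uj}+o_P(1).\tag{4}
$$
Given the hidden layers, the initial logits are Gaussian. By Fact 1 they converge in law to $Z$ on the first batch, so the residuals at time $0$ converge to those in (3).

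Suppose that the residuals before time $t\ge1$ converge jointly. By (4), the vectors $f(\theta_t,x')/\beta$ converge jointly with them to $w_t(x')$. By Lemma 3, $w_t(x')$ almost surely has a unique largest coordinate. As $\beta\to\infty$, both $p_t(x')$ and $e_{\hat y_t(x')}$ converge to $\pi_t(x')$, jointly with the earlier variables. In particular the residuals at time $t$ converge, which completes the induction. ∎

By dominated convergence, Lemma 4 lets us compute the limits $\lim_\star$ in Theorems 3 and 4 from the process (3).

### 4.5 The perceptron on noisy data

In this section $\langle\cdot,\cdot\rangle_\Theta$ is the inner product of $\mathcal H_\Theta$, and $(g,g')=\mathbb E_x\langle g(x),g'(x)\rangle$ is that of $L^2$. Let $B^2=2\max_x\Theta(x,x)$, so that $\|v_t\|_\Theta\le B$ for all $t\ge0$. For $t\ge1$, put
$$
\rho_t=p^*-\pi_t,\qquad\bar\rho_T=\frac1T\sum_{t=1}^T\rho_t .
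$$
These functions are pointwise bounded in norm by $\sqrt2$. If $\bar v_t$ is the conditional expectation of $v_t$ given the past, then
$$
\langle g,\bar v_t\rangle_\Theta=(g,\rho_t)\qquad\text{for all }g\in\mathcal H_\Theta.\tag{5}
$$
Let $\ell_t(w)=\frac1m\sum_j\big(\max_lw(x_{tj})_l-w(x_{tj})_{y_{tj}}\big)\ge0$ be the perceptron loss of batch $t$. Directly from (3), for $t\ge1$ and every $w$,
$$
\langle v_t,w_t\rangle_\Theta=-\ell_t(w_t),\qquad\langle v_t,w\rangle_\Theta\ge-\ell_t(w).\tag{6}
$$

**Lemma 5** (long averages). *We have $\|w_t\|_\Theta\le B\sqrt t$. Moreover, $N_T=\sup_{\|g\|_\Theta\le1}|(g,\bar\rho_T)|$ satisfies $\mathbb EN_T^2\le16B^2/T$.*

*Proof.* By (6),
$$
\|w_{t+1}\|_\Theta^2\le\|w_t\|_\Theta^2-2\ell_t(w_t)+B^2,\tag{7}
$$
which gives the first claim. By (5), $TN_T$ is the norm of
$$
\sum_{t=1}^T\bar v_t=w_{T+1}-w_1-\sum_{t=1}^T(v_t-\bar v_t).
$$
The first two terms have norms summing to at most $3B\sqrt T$. The last is a martingale with second moment at most $B^2T$. ∎

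**Lemma 6** (short windows). *For $t,n\ge1$, we have $\mathbb E\|w_{t+n}-w_t\|_\Theta^2\le nB^2(5+2\log t)$.*

*Proof.* Let $L_u=\mathbb E\,\ell_u(w_u)$. For $u\ge u'\ge1$, batch $u$ is independent of $w_{u'}$, so $\mathbb E\,\ell_u(w_{u'})=L_{u'}$. Hence (6) gives
$$
\mathbb E\|w_{u+1}-w_{u'}\|_\Theta^2\le\mathbb E\|w_u-w_{u'}\|_\Theta^2+2(L_{u'}-L_u)+B^2.\tag{8}
$$
We bound $L_t$ by suffix averaging, as in [20, 25]. For $0\le i<t$, let $\bar L_i$ be the average of $L_{t-i},\dots,L_t$. Summing (8) with $u'=t-i$ over $u=t-i,\dots,t$ gives $\bar L_i\le L_{t-i}+B^2/2$. Therefore, for $i\ge1$,
$$
i\bar L_{i-1}=(i+1)\bar L_i-L_{t-i}\le i\bar L_i+B^2/2 .
$$
Summing (7) gives $\bar L_{t-1}\le B^2$. It follows that $L_t=\bar L_0\le B^2(2+\log t)$. To finish, sum (8) with $u'=t$ over $n$ steps and use $L_u\ge0$. ∎

**Lemma 7** (slow variation). *The laws of $w_t$ and $w_{t+1}$ are at total variation distance $O(t^{-1/2})$, with a constant that may depend on $\mathcal D$, $m$ and the kernel.*

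*Proof.* Call step $u\ge1$ *idle* if $w_u$ classifies its whole batch correctly. An idle step leaves $w_u$ unchanged. Given the past, it occurs with probability $\lambda(w_u)=(p^*,\pi_u)^m$. Let $I_t$ count the idle steps among $1,\dots,t-1$, and let $K_t=\sum_{u=1}^t\lambda(w_u)$.

Fix $u\le t$, and consider the run obtained by deleting batch $u$ from batches $1,\dots,t$. It has the law of an ordinary run ending at $w_t$. It is independent of the deleted batch, and passes through the same state $w_u$. Given this shorter run, the deleted step is idle with probability $\lambda(w_u)$. In that case the two runs end in the same state, and their idle counts differ by one. So for every measurable $\varphi$ with values in $[0,1]$,
$$
\mathbb E\varphi(w_{t+1})\ \ge\ \sum_{u=1}^t\mathbb E\Big[\frac{\varphi(w_{t+1})}{I_{t+1}}\,;\ \text{step }u\text{ is idle}\Big]=\mathbb E\Big[\varphi(w_t)\frac{K_t}{I_t+1}\Big].
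$$
Applying this to $\varphi$ and to $1-\varphi$ bounds the total variation distance by
$$
\mathbb E\Big[1-\frac{K_t}{I_t+1}\Big]_+\le\mathbb E\min\Big(1,\frac{|I_t+1-K_t|}{K_t}\Big).\tag{9}
$$
The process $I_t-K_{t-1}$ is a martingale with increments bounded by $1$, so $\mathbb E|I_t+1-K_t|\le\sqrt t+1$.

It remains to bound $K_t$ from below. Choose $g\in\mathcal H_\Theta$ within $1/(8k)$ of $p^*$ in $L^2$. Then
$$
\frac1t\sum_{u=1}^t(p^*,\pi_u)=(p^*,p^*)-(p^*,\bar\rho_t)\ge\frac1k-\frac1{4k}-\|g\|_\Theta N_t .
$$
By Lemma 5, this is at least $1/(2k)$ with probability $1-O(1/t)$. On that event Jensen's inequality gives $K_t\ge t(2k)^{-m}$. Substituting in (9) proves the lemma. ∎

**Proposition 1.** *For every $g\in L^2$, we have $\mathbb E(g,\pi_t)\to(g,p^*)$ as $t\to\infty$.*

*Proof.* The functions $\rho_t$ are uniformly bounded and $\mathcal H_\Theta$ is dense in $L^2$, so we may assume $g\in\mathcal H_\Theta$. Let $a_t=\mathbb E(g,\rho_t)$. By (5) and Lemma 6, for $t\ge2$,
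$$
\Big|\sum_{u=t}^{t+n-1}a_u\Big|=\big|\mathbb E\langle g,w_{t+n}-w_t\rangle_\Theta\big|=O\big(\sqrt{n\log t}\big).
$$
Since $(g,\rho_t)$ is a fixed bounded function of $w_t$, Lemma 7 gives $|a_u-a_t|=O(n/\sqrt t)$ for each $u$ in this sum. Hence
$$
|a_t|=O\Big(\sqrt{\tfrac{\log t}n}+\tfrac n{\sqrt t}\Big),
$$
which tends to $0$ for $n=\lceil t^{1/3}\rceil$. ∎

The next proposition passes from weak to strong convergence by the averaging argument of the Banach–Saks theorem. Lemma 3 makes the subsequence independent of the distribution.

**Proposition 2.** *There are $T_1<T_2<\cdots$, not depending on $\mathcal D$, such that $\mathbb E\big\|\frac1n\sum_{i\le n}\bar\rho_{T_i}\big\|_{L^2}^2\to0$ for every $\mathcal D$.*

*Proof.* Let $\bar\pi_T=p^*-\bar\rho_T$. We first show that for all $T$ and $\epsilon>0$ there is a number $M(T,\epsilon)$, not depending on $\mathcal D$, and a random $g\in\mathcal H_\Theta$, such that
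$$
\|g\|_\Theta\le M(T,\epsilon),\qquad\mathbb E\|\bar\pi_T(x)-g(x)\|\le\epsilon.\tag{10}
$$
By Lemma 3 there is $a=a(T,\epsilon)$ with $\mathbb E\|\operatorname{softmax}(aw_t(x))-\pi_t(x)\|\le\epsilon/2$ for all $1\le t\le T$ and all $\mathcal D$. The ball of radius $B\sqrt T$ in $\mathcal H_\Theta$ is uniformly bounded and equicontinuous. So $\frac1T\sum_{t=1}^T\operatorname{softmax}(aw_t(\cdot))$ lies in a fixed set of continuous functions that is totally bounded in the supremum norm. By density, this set has a finite $\epsilon/2$-net in $\mathcal H_\Theta$. Taking $g$ to be a nearest point of the net gives (10).

Now let $T_1=1$, and choose $T_{i+1}>\max\big(T_i,\ i^2M(T_i,1/i)^2\big)$. The supremum $N_T$ also controls random test functions. So for $j>i$, (10) and Lemma 5 give
$$
\mathbb E|(\bar\pi_{T_i},\bar\rho_{T_j})|\le\frac{\sqrt2}i+M(T_i,1/i)\,\mathbb EN_{T_j}\le\frac{\sqrt2+4B}i .
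$$
Lemma 5 and density also give $\mathbb E|(p^*,\bar\rho_{T_j})|\to0$. Thus $\sup_{j>i}\mathbb E|(\bar\rho_{T_i},\bar\rho_{T_j})|\to0$ as $i\to\infty$. Expanding the square in the statement completes the proof, since the diagonal terms contribute at most $2/n$. ∎

### 4.6 Collapse above the threshold

We work in the setting of Theorem 5. Let $\Delta_t=f_1(\theta_t,x)-f_2(\theta_t,x)$ at the single input $x$.

**Lemma 8.** *Fix labels $y_0,\dots,y_{T-1}$ that change value at least twice. Then $\Delta_T\to0$ in probability as $r\to\infty$.*

*Proof.* By symmetry assume $y_0=1$. Asymptotic notation may hide $d$, $s$ and $T$, and the estimates hold with probability tending to one.

*The recursion.* Let $h^t$ be the first hidden layer at time $t$, and let $\nu=\|h^0\|/\sqrt r$, which tends to $1$. Define
$$
z_t=W_2^th^t,\qquad b_t=\nu\sqrt{r/2}\,(A^t_1-A^t_2)^\top,\qquad\xi_t=1[y_t=1]-p_t(x)_1,\qquad\lambda=\sqrt2\,s\nu .
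$$
Then $\lambda$ is bounded away from $1$ from above, and $\Delta_t=\nu^{-1}\sqrt{2/r}\sum_jb_{tj}[z_{tj}]_+$. Given the first layer, the pairs $(b_{0j},z_{0j})$ are independent with law $N(0,\nu^2)\times N(0,2\nu^2)$.

A step changes each of $V_1,V_2,A$ by at most $\sqrt2s$ times the product of the operator norms of the other two. These norms therefore stay $O(1)$ for $T$ steps. It follows that $\|h^{t+1}-h^t\|=O(\eta d)=O(r^{-1/2})$, and hence $\|h^t\|^2=\nu^2r+O(1)$. The updates of $A$ and $W_2$ now read
$$
b_{t+1}=b_t+\lambda\xi_t[z_t]_+,\qquad z_{t+1}=z_t+\lambda\xi_t\,1[z_t>0]\odot b_t+\zeta_t,\qquad\|\zeta_t\|=O(r^{-1/2}).\tag{11}
$$

*An idealized system.* Let $\tau_0=\lambda\xi_0\in(0,\lambda)$, and let $\tau_t=\lambda(1[y_t=1]-1[y_{t-1}=1])$ for $t\ge1$. Ideal neuron $j$ starts at $(b_{0j},z_{0j})$. At step $t$ it moves by $(b,z)\mapsto(b+\tau_tz,\ z+\tau_tb)$ if it is active, meaning $z>0$. Otherwise it stays put.

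Since $\Delta_0$ converges in law to $N(0,2)$, the limit law of $\tau_0$ has no atoms. Discarding an event of arbitrarily small probability, we assume that $\tau_0$ is bounded away from $0$ and $1$. We claim that at each time $t\ge1$ one of the following holds:

(i) no ideal neuron is active;

(ii) the ideal sum $\sum_jb_j[z_j]_+$ has absolute value $\Omega(r)$, and is positive exactly when $y_{t-1}=1$.

We also claim that (i) holds after the second change of label. The laws of large numbers used below concern continuous functions and are uniform in $\tau_0$, so the dependence of $\tau_0$ on the initial pairs is harmless.

Before the first change, an initially active neuron is at $(b',z')=(b+\tau_0z,\ z+\tau_0b)$. For $b,z>0$,
$$
(b+\tau_0z)(z+\tau_0b)>|\tau_0z-b|\,[z-\tau_0b]_+ .
$$
Pairing $b$ with $-b$ shows that the mean contribution of a neuron is positive. This gives (ii).

The first change sends a neuron that is still active to $(b'',z'')=(b'-\lambda z',\ z'-\lambda b')$. If $z''>0$, then $b'<z'/\lambda<\lambda z'$, so $b''<0$. Thus all contributions are now nonpositive. Note that $z'-\tau_0b'=(1-\tau_0^2)z$, and consider two cases.

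- If $\tau_0>1$, then $z,z'>0$ imply $0<z'<\tau_0b'<\lambda b'$. So $z''<0$, and (i) holds.
- If $\tau_0<1$, every pair with $z'>0>b'$ comes from an initially active neuron, and contributes at most $-z'^2$. The sum is therefore at most $-\sum_j\min([z'_j]_+,[-b'_j]_+)^2=-\Omega(r)$, and (ii) holds.

The second change sends each remaining active pre-activation to
$$
z''+\lambda b''=(1-\lambda^2)z'<0 .
$$
So (i) holds from then on, and both claims are proved.

*Comparison.* An ideal neuron undergoes an initial segment of the first three nontrivial maps. Their determinants $1-\tau_t^2$ are bounded away from $0$. Its pre-activation is therefore always one of at most four linear forms in its initial pair, each of norm $\Omega(1)$.

Call $j$ *bad* if its initial pair lies within $r^{-0.6}$ of the zero line of one of these forms, or if $|\zeta_{tj}|>r^{-0.7}$ for some $t<T$. All initial pairs have norm $O(\sqrt{\log r})$. A Chernoff bound and a union bound over $r$ equally spaced directions show that every line through the origin has $O(r^{0.4})$ pairs within distance $r^{-0.6}$. By (11), the second condition also holds for only $O(r^{0.4})$ indices. So there are $O(r^{0.4})$ bad neurons. Also by (11), all true and ideal coordinates remain $O(\sqrt{\log r})$.

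We show by induction that every other neuron stays within $O(r^{-0.7})$ of its ideal state. Its ideal pre-activation has absolute value $\Omega(r^{-0.6})$, so it then has the same activity as the ideal neuron. The first step follows from (11), since $\lambda\xi_0=\tau_0$. For $t\ge1$ there are two cases.

- In case (ii), the true and ideal sums differ by $o(r)$. So $|\Delta_t|=\Omega(\sqrt r)$, with the sign that favors $y_{t-1}$. Thus $|\lambda\xi_t-\tau_t|\le e^{-\Omega(\sqrt r)}$, and (11) continues the induction.
- In case (i), the neurons that are not bad are inactive, so only $\zeta_t$ moves them.

At time $T$ we are in case (i), and only bad neurons contribute to the output. Hence $|\Delta_T|=O(r^{-1/2}\cdot r^{0.4}\log r)\to0$. ∎

### 4.7 Derivation of the main theorems

**Theorem 1.** Apply Lemma 2 with $R=(c/M)^4$. For small $c$, whenever the lemma applies at time $t$, inequality (2) gives
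$$
G_t\le CM\sqrt{G_t+1}+\tfrac12G_t .
$$
Hence $G_t\le CM^2$, and then $\|U_t\|\le CM$. Since $s\lesssim M^{-5}$, we get $\|\theta_t-\theta_0\|\le CsM\le R$, so the lemma applies at time $t+1$ as well. By induction $G_T\le CM^2$. As $G_T\le T$ always, the failure event contributes at most $1$ to $\mathbb EG_T$.

**Theorem 2.** Apply Lemma 2 with $R=(c\epsilon/M)^4$. On its event, (1) and induction give $\|\theta_t-\theta_0\|\le CsT\le R$ for all $t\le T$. So the last term of (2) at time $T$ is at most
$$
CM\big(\sqrt{T+1}+R^{1/4}T\big)\le\epsilon T/2 .
$$
Taking expectations, every $g$ with $\|g\|_\kappa\le M$ satisfies $\mathbb EG_T\le T\mathcal L_{\mathcal D}(g)+\epsilon T/2+1\le T(\mathcal L_{\mathcal D}(g)+\epsilon)$.

**Theorem 3.** Let $g_l(x)=\sum_yp^*_y(x)\psi(x,y,l)$. By Lemma 4 the inner limit is $\mathbb E(g,\pi_t)$. By Proposition 1 this tends to $(g,p^*)=\mathbb E\psi(x,y,y')$. Likewise, both errors have inner limit $1-\mathbb E(p^*,\pi_t)$, which tends to $\mathcal R_{\rm NN}$.

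**Theorem 4.** Combine Lemma 4 with Proposition 2.

**Theorem 5.** The probability that the first $t$ labels change at least twice tends to $1$ as $t\to\infty$. For each such label sequence, Lemma 8 gives $p_t(x)\to(\frac12,\frac12)$ in probability. ∎

## References

[1] M. Aizerman, E. Braverman, L. Rozonoer. Theoretical foundations of the potential function method in pattern recognition learning. *Automation and Remote Control*, 1964.

[2] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

[3] S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.

[4] H. Block, S. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 1970.

[5] Y. Cai, J. Wu, S. Mei, M. Lindsey, P. Bartlett. Large stepsize gradient descent for non-homogeneous two-layer networks: margin improvement and fast optimization. *NeurIPS*, 2024.

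[6] Y. Cao, Q. Gu. Generalization bounds of stochastic gradient descent for wide and deep neural networks. *NeurIPS*, 2019.

[7] Z. Chen, Y. Cao, D. Zou, Q. Gu. How much over-parameterization is sufficient to learn deep ReLU networks? *ICLR*, 2021.

[8] T. Cover, P. Hart. Nearest neighbor pattern classification. *IEEE Transactions on Information Theory*, 1967.

[9] A. Daniely. SGD learns the conjugate kernel class of the network. *NeurIPS*, 2017.

[10] A. Daniely, R. Frostig, Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. *NeurIPS*, 2016.

[11] K. Emmanouilidis, L. MacDonald, S. Tarmoun, R. Vidal. Convergence of large-stepsize SGD for the cross-entropy loss via stochastic Lyapunov stability. arXiv:2606.30930, 2026.

[12] K. Emmanouilidis, Z. Xu, S. Tarmoun, L. MacDonald, R. Vidal. SGD with large learning rates: general analysis & improved rates. arXiv:2611.32762, 2026.

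[13] Y. Freund, R. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 1999.

[14] A. Gelfand, Y. Chen, L. van der Maaten, M. Welling. On herding and the perceptron cycling theorem. *NeurIPS*, 2010.

[15] M. Haas, S. Bordt, U. von Luxburg, L. C. Vankadara. On the surprising effectiveness of large learning rates under standard width scaling. *NeurIPS*, 2025. arXiv:2505.22491.

[16] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

[17] Z. Ji, M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

[18] P. Nakkiran, Y. Bansal. Distributional generalization: a new kind of generalization. arXiv:2009.08092, 2020.

[19] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

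[20] O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[21] A. Tyurin. From logistic regression to the perceptron algorithm: exploring gradient descent with large step sizes. *AAAI*, 2025.

[22] J. Wu, P. Bartlett, M. Telgarsky, B. Yu. Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

[23] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.

[24] G. Yang, E. Hu. Tensor programs IV: feature learning in infinite-width neural networks. *ICML*, 2021.

[25] T. Zhang. Solving large scale linear prediction problems using stochastic gradient descent algorithms. *ICML*, 2004.
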